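\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}

\title{Training Mutual Information Learned Regressors:\\
an Elementary Proof of the Convergence and Sample Complexity Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model can be trained by fitting the conditional and the marginal distribution of the label together. Yi et al.\ analyzed stochastic gradient descent (SGD) for this mutual information learning loss. Their main result has two parts: a bound on the number of iterations, which comes from the standard descent argument, and a bound on the batch size, which comes from the matrix Bernstein inequality and a long variance computation. In this paper, we give a self-contained proof of both parts. For the first, we only trim the standard argument. For the second, we give a simpler argument, based on the convexity of $\log\cosh\|x\|$, that uses no Bernstein inequality, no variance estimate and no union bound. It yields a smaller batch size, which does not depend on the number of parameters. The printed statements contain two slips. We show by examples that they must be corrected, and we adopt the readings that the original proofs use.
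\end{abstract}

\section{Introduction}

Regression is one of the basic tasks of supervised learning, and large regression models are usually trained by stochastic gradient descent (SGD) on small batches of examples. A guarantee for such training has to say how many iterations are needed, and how many examples each iteration should draw. Yi et al.\ \cite{milr} answered both questions for the mutual information learned regressor (MILR), which extends an earlier framework for classification \cite{milc}.

\subsection{Guarantees for Mutual Information Learned Regressor}

We take the main result of \cite{milr} to be its analysis of SGD. Theorem 4.1 there bounds the number of iterations in terms of the errors of the batch gradients, and Theorem 4.3 gives a batch size that makes such an error small with high probability. Most of the work lies in the second theorem. Its proof splits the gradient into two blocks, centers each block, estimates two matrix variance statistics, applies the matrix Bernstein inequality \cite{tropp}, and joins the blocks by a union bound. The proof of that inequality in \cite{tropp} rests in turn on Lieb's concavity theorem.

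Two slips in the printed statements need correction. Theorem 4.1 displays the norm of the gradient, whereas its proof bounds the \emph{squared} norm. Theorem 4.3 assumes Lipschitz continuity in the data, whereas its proof uses Lipschitz continuity in the \emph{parameters}. Both printed versions are false (Appendix \ref{app:examples}). We prove the versions that the proofs in \cite{milr} address, with no loss in any constant.

\subsection{Concentration via Log-convexity}

Our argument rests on one inequality. If $W$ is a random vector with $\|W\|\le c$, then for every fixed vector $y$,
\begin{equation}\label{eq:key}
\E\cosh\|y+W\|\le e^{c^2/2}\cosh\|y+\E W\|.
\end{equation}
To prove it, we expand $u\mapsto\log\E\cosh\|y+uW\|$ to second order. The second derivative is at most $c^2$. The first two terms form a tangent to the convex function $\log\cosh\|\cdot\|$, and so they lie below it. With \eqref{eq:key} we can replace the gradients in a batch by their means, one at a time. Since $c$ bounds $W$ itself and not $W-\E W$, nothing is lost to centering.

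\subsection{Related Works}

Three lines of work are relevant. The first is the analysis of SGD on smooth nonconvex functions. The iteration bound is an instance of the argument of Ghadimi and Lan \cite{gl}, and our proof of it is theirs. It is shorter than the one in \cite{milr} and needs no Hessian of the loss, but we claim no simplification over \cite{gl} for this part.

The second line is Hoeffding-type concentration for vectors. The function $\cosh\|x\|$, the bound on its second derivative, and the scheme of iterating a one-step estimate are taken from Pinelis \cite{pinelis}, which is the closest earlier work. Bounding the second derivative of the logarithm of an expectation is the usual way to prove Hoeffding's scalar lemma \cite{hoeffding,blm}. The vector Hoeffding inequality \cite[Theorem 3.5]{pinelis} and its recent refinements by Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{js} are stated for centered increments. When the gradients have norm at most $G$, their centered versions are bounded only by $2G$. Squared error $\epsilon$ with confidence $1-\delta$ then costs about $8G^2\epsilon^{-1}\log(2/\delta)$ examples, which is four times our bound and does not recover the constants of \cite{milr}. The bounded differences argument, used for instance in \cite[Proposition 12]{bach}, needs $G^2\epsilon^{-1}(1+\sqrt{2\log(1/\delta)})^2$ examples. This too can exceed the batch size of \cite{milr} when $\delta$ and $\epsilon$ are small.

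The third line is Bernstein-type concentration, which compensates for centering by keeping track of the variance. The simplest earlier route to the full theorem that we know replaces the matrix inequality by the vector Bernstein inequality of Pinelis \cite[Section 3]{pinelis}; see \cite[Section 3.2]{mr} for a short account of its proof. Beyond the second derivative bound, that route needs a growth estimate for $\cosh\|x\|$ inside the Taylor remainder, a bound on an exponential moment in terms of the variance and the range, estimates of these two quantities, and the optimization of a nonquadratic exponent. Our proof replaces these steps by the tangent inequality. We are not aware of an earlier use of log-convexity for this purpose.

In summary, our contribution is a short proof of the batch size guarantee that uses only calculus and Markov's inequality. Together with the standard descent argument, it establishes the whole SGD analysis of \cite{milr} without quoting any concentration theorem. The proofs are given in Appendix \ref{app:proofs}.

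\section{Mutual Information Learning Loss for Regression}\label{sec:loss}

In this section, we recall the setting of \cite{milr}. Let $(X,Y)\sim p_{X,Y}$ take values in $\R^n\times\R$. The conditional and the marginal distribution of the label are modeled by positive functions $q_{Y|X}(y|x;\theta_{Y|X})$ and $q_Y(y;\theta_Y)$, differentiable in the parameters $\theta_{Y|X}\in\R^m$ and $\theta_Y\in\R^{m'}$. For $\theta=(\theta_{Y|X},\theta_Y)$ and a weight $\lambda_{ent}>0$, the loss of one example and the population loss are
\begin{equation}\label{eq:loss}
\ell(\theta;x,y):=-\log q_{Y|X}(y|x;\theta_{Y|X})-\lambda_{ent}\log q_Y(y;\theta_Y),
\qquad \LL(\theta):=\E\,\ell(\theta;X,Y).
\end{equation}
As in \cite[Section 4]{milr}, $\LL$ is finite and its gradient is taken under the expectation:
\begin{equation}\label{eq:unbiased}
\nabla\LL(\theta)=\E\,\nabla\ell(\theta;X,Y).
\end{equation}
All norms are Euclidean, and all logarithms are natural.

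\section{Stochastic Gradient Descent for Mutual Information Learning Loss}

In this section, we state the guarantees. SGD starts from a fixed $\theta_0$ and uses fixed step sizes $\eta_0,\dots,\eta_{T-1}$. At iteration $t$ it draws $N$ fresh independent examples $(X_i^{t+1},Y_i^{t+1})\sim p_{X,Y}$ and sets
\begin{equation}\label{eq:sgd}
\nabla\LL^{(N)}(\theta_t):=\frac1N\sum_{i=1}^N\nabla\ell(\theta_t;X_i^{t+1},Y_i^{t+1}),
\qquad \theta_{t+1}:=\theta_t-\eta_t\nabla\LL^{(N)}(\theta_t).
\end{equation}
We write $e_t:=\nabla\LL^{(N)}(\theta_t)-\nabla\LL(\theta_t)$ for the error of the batch gradient.

\begin{thm}\label{thm:conv}
(Iteration Complexity of SGD) Suppose that $\nabla\LL$ is $s$-Lipschitz, where $s>0$, and that $\eta_t\in(0,2/s)$ for all $t$. Put $\alpha:=\min_{t<T}(\eta_t-\frac s2\eta_t^2)$ and $\Delta(\theta_0):=\LL(\theta_0)-\inf_\theta\LL(\theta)$. If $\epsilon>0$ and
\begin{equation}\label{eq:T}
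T\ge\frac{\Delta(\theta_0)}{\alpha\epsilon}+\frac{2}{s\alpha\epsilon}\sum_{t=0}^{T-1}\E\|e_t\|^2,
\end{equation}
then $\frac1T\sum_{t=0}^{T-1}\E\|\nabla\LL(\theta_t)\|^2\le\epsilon$.
\end{thm}

Theorem \ref{thm:conv} is Theorem 4.1 of \cite{milr} with the square restored. By the Cauchy--Schwarz inequality, the average of the unsquared norms is at most $\sqrt\epsilon$. It remains to control $e_t$, and for this we use the following consequence of \eqref{eq:key}.

\begin{lemma}\label{lem:conc}
(Concentration Inequality for Uncentered Bounded Vectors) Let $V_1,\dots,V_N\in\R^d$ be independent random vectors with common mean $\mu$, and suppose that $\|V_i\|\le G$ almost surely, where $G>0$. Then for every $r>0$,
\[
\PP\Big(\Big\|\frac1N\sum_{i=1}^NV_i-\mu\Big\|\ge r\Big)\le2\exp\Big(-\frac{Nr^2}{2G^2}\Big).
\]
\end{lemma}

For $d=1$, Lemma \ref{lem:conc} is Hoeffding's inequality for the interval $[-G,G]$. It says that the same bound holds for a ball in any dimension. We can therefore apply it once, to the whole gradient.

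\begin{thm}\label{thm:batch}
(Sample Complexity of the Batch Gradient) Suppose that, for all $(x,y)$ in a set of probability one,
\begin{itemize}
\item $\theta_{Y|X}\mapsto q_{Y|X}(y|x;\theta_{Y|X})$ is $\tilde L$-Lipschitz and bounded below by $\tilde q_0$;
\item $\theta_Y\mapsto q_Y(y;\theta_Y)$ is $\bar L$-Lipschitz and bounded below by $\bar q_0$,
\end{itemize}
where the four constants are positive. Put $G_1:=\tilde L/\tilde q_0$, $G_2:=\lambda_{ent}\bar L/\bar q_0$ and $G:=\sqrt{G_1^2+G_2^2}$. If $\epsilon>0$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:N0}
N\ge N_0:=\frac{2G^2}{\epsilon}\log\frac2\delta,
\end{equation}
then $\PP(\|e_t\|^2\le\epsilon\mid\theta_t)\ge1-\delta$ for each $t$. In particular, this holds if $N\ge\max(N_1,N_2)$, where
\[
N_1:=\Big(\frac{4G_1^2}{\epsilon}+\frac{4\sqrt2\,G_1}{3\sqrt\epsilon}\Big)\log\frac{2(m+1)}{\delta},
\qquad
N_2:=\Big(\frac{4G_2^2}{\epsilon}+\frac{4\sqrt2\,G_2}{3\sqrt\epsilon}\Big)\log\frac{2(m'+1)}{\delta}.
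\]
\end{thm}

The last assertion is Theorem 4.3 of \cite{milr} with the Lipschitz conditions placed on the parameters; the case $\delta\ge1$ is trivial. The threshold $N_0$ removes both the dimensions and the terms of order $\epsilon^{-1/2}$. We ask for the lower bounds only on a set of probability one, because no density on the whole real line is bounded away from zero. Lemma 4.2 of \cite{milr}, which treats a single block, follows under the same correction from Lemma \ref{lem:conc} with $G=G_1$, since $m+1\ge2$.

The two theorems have the following consequences for a whole run of SGD.

\begin{cor}\label{cor:run}
(Guarantees over All Iterations) Assume the conditions on $q_{Y|X}$ and $q_Y$ in Theorem \ref{thm:batch}, and let $\epsilon>0$, $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $N\ge 2G^2\epsilon^{-1}\log(2T/\delta)$, then $\PP(\max_{t<T}\|e_t\|^2\le\epsilon)\ge1-\delta$.
\item[(ii)] If $\LL$ and the step sizes are as in Theorem \ref{thm:conv}, $T\ge 2\Delta(\theta_0)/(\alpha\epsilon)$ and $N\ge4G^2/(s\alpha\epsilon)$, then $\frac1T\sum_{t<T}\E\|\nabla\LL(\theta_t)\|^2\le\epsilon$.
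\end{enumerate}
\end{cor}

Concentration at all iterates simultaneously was left for future work in \cite{milr}, where chaining was suggested. Part (i) shows that a union bound suffices when the batches are fresh.

\section{Conclusions}

We gave an elementary proof of the SGD guarantees for the MILR. The iteration bound follows from the standard descent argument. The batch size bound, which previously relied on matrix concentration, follows from a second-order expansion and the convexity of $\log\cosh\|x\|$. The form of the loss enters only through \eqref{eq:unbiased} and the bound $\|\nabla\ell\|\le G$, so the argument applies to any loss with these two properties.

\begin{thebibliography}{99}

\bibitem{bach} F.~Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

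\bibitem{gl} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{js} T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.

\bibitem{mr} D.~Martinez-Taboada and A.~Ramdas. Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060, 2024.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem{tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.

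\bibitem{milc} J.~Yi, Q.~Zhang, Z.~Chen, Q.~Liu and W.~Shao. Mutual information learned classifiers: an information-theoretic viewpoint of training deep learning classification systems. arXiv:2210.01000, 2022.

\bibitem{milr} J.~Yi, Q.~Zhang, Z.~Chen, Q.~Liu, W.~Shao, Y.~He and Y.~Wang. Mutual information learned regressor: an information-theoretic viewpoint of training regression systems. arXiv:2211.12685, 2022.

\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:proofs}

In this section, we prove the results in the order in which they were stated. We use one fact from calculus twice: if $f$ is continuously differentiable on $[0,1]$ and $f'(u)\le f'(0)+Cu$ there, then integration gives
\begin{equation}\label{eq:taylor}
f(1)\le f(0)+f'(0)+C/2.
\end{equation}

\begin{proof}
(of Theorem \ref{thm:conv}) We follow \cite{gl}. By \eqref{eq:T}, $\Delta(\theta_0)$ and all the $\E\|e_t\|^2$ are finite. Since $\nabla\LL$ grows at most linearly, each $\theta_t$ is square integrable by induction, and so the expectations below are finite.

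Write $g_t:=\nabla\LL(\theta_t)$. Applying \eqref{eq:taylor} to $\LL$ along the segment from $\theta_t$ to $\theta_{t+1}$ gives
\[
\LL(\theta_{t+1})\le\LL(\theta_t)-\eta_t\langle g_t,g_t+e_t\rangle+\tfrac s2\eta_t^2\|g_t+e_t\|^2 .
\]
The batch is fresh, so \eqref{eq:unbiased} gives $\E[e_t\mid\theta_t]=0$, and hence $\E\langle g_t,e_t\rangle=0$. We take expectations and use $\eta_t-\frac s2\eta_t^2\ge\alpha>0$ and $\frac s2\eta_t^2\le\frac2s$ to get
\[
\alpha\,\E\|g_t\|^2\le\E\LL(\theta_t)-\E\LL(\theta_{t+1})+\tfrac2s\,\E\|e_t\|^2 .
\]
The sum of the right sides over $t<T$ is at most $\Delta(\theta_0)+\frac2s\sum_{t<T}\E\|e_t\|^2$, which is at most $\alpha\epsilon T$ by \eqref{eq:T}.
\end{proof}

We now come to the argument that replaces the matrix Bernstein inequality.

\begin{proof}
(of Lemma \ref{lem:conc}) Let $\Phi(x):=\cosh\|x\|$. It is smooth, being an everywhere convergent power series in $\|x\|^2$. At $x\ne0$ its Hessian has the eigenvalue $\cosh\|x\|$ in the direction of $x$, and the eigenvalue $\sinh\|x\|/\|x\|\le\cosh\|x\|$ in the orthogonal directions. Thus $\nabla^2\Phi(x)\preceq\Phi(x)I$, also at $x=0$ by continuity. Moreover, $\psi:=\log\Phi$ is convex, because $\log\cosh$ is convex and increasing on $[0,\infty)$.

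We first prove \eqref{eq:key}. Let $\|W\|\le c$, fix $y$, and put $F(u):=\E\,\Phi(y+uW)$. As $W$ is bounded, we may differentiate under the expectation. The Hessian bound gives $F''\le c^2F$, so $(\log F)''=F''/F-(F'/F)^2\le c^2$. By \eqref{eq:taylor} for $\log F$, and then by the convexity of $\psi$,
\[
\log F(1)\le\psi(y)+\langle\nabla\psi(y),\E W\rangle+\frac{c^2}2\le\psi(y+\E W)+\frac{c^2}2 .
\]
This is \eqref{eq:key}.

Now put $S_k:=\sum_{i\le k}(V_i-\mu)$ and $a:=r/G^2$. Condition on $V_1,\dots,V_{k-1}$ and apply \eqref{eq:key} with $W=aV_k$ and $y=a(S_{k-1}-\mu)$. This gives $\E\,\Phi(aS_k)\le e^{a^2G^2/2}\,\E\,\Phi(aS_{k-1})$, and therefore $\E\,\Phi(aS_N)\le e^{Na^2G^2/2}$. By Markov's inequality,
\[
\PP(\|S_N\|\ge Nr)\le\frac{e^{Na^2G^2/2}}{\cosh(aNr)}\le2e^{Na^2G^2/2-aNr}=2e^{-Nr^2/(2G^2)}.\qedhere
\]
\end{proof}

\begin{proof}
(of Theorem \ref{thm:batch}) The two blocks of $\nabla\ell$ are $-\nabla_{\theta_{Y|X}}q_{Y|X}/q_{Y|X}$ and $-\lambda_{ent}\nabla_{\theta_Y}q_Y/q_Y$. Their norms are at most $G_1$ and $G_2$, so $\|\nabla\ell\|\le G$ almost surely. Given $\theta_t$, the $N$ gradients in \eqref{eq:sgd} are independent with mean $\nabla\LL(\theta_t)$. Lemma \ref{lem:conc} with $r=\sqrt\epsilon$ gives
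\[
\PP(\|e_t\|^2>\epsilon\mid\theta_t)\le2e^{-N\epsilon/(2G^2)}\le\delta\qquad\text{for }N\ge N_0.
\]
Finally, $N_0\le4\max(G_1^2,G_2^2)\,\epsilon^{-1}\log(2/\delta)\le\max(N_1,N_2)$.
\end{proof}

This completes the proof of the main result. The corollary follows directly.

\begin{proof}
(of Corollary \ref{cor:run}) For (i), apply Theorem \ref{thm:batch} with $\delta/T$ in place of $\delta$, average over $\theta_t$, and add the $T$ failure probabilities. For (ii), independence within a batch gives $\E\|e_t\|^2\le G^2/N$. Each of the two terms on the right of \eqref{eq:T} is then at most $T/2$, and Theorem \ref{thm:conv} applies.
\end{proof}

\section{Counterexamples to the Printed Statements}\label{app:examples}

In this section, we show that the two corrections are necessary. Nothing here is used in Appendix \ref{app:proofs}. In both examples $m=m'=1$, $\lambda_{ent}=1$, the input $X$ is arbitrary, and $q_{Y|X}(y|x;b)=q_Y(y;b)=q(y;b)$ for a single family $q$.

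\paragraph{The square in the iteration bound.}
The printed conclusion of \cite[Theorem 4.1]{milr} is $\frac1T\sum_{t=1}^{T-1}\E\|\nabla\LL(\theta_t)\|\le\epsilon$. Let $Y\sim\mathcal N(0,1)$, and let $q(\cdot\,;b)$ be the density of $\mathcal N(b,1)$. Then $\LL(\theta)=\frac12\|\theta\|^2+\text{const}$, $s=1$ and $\E\|e_t\|^2=2/N$. Take
\[
T=2,\qquad\eta_0=\eta_1=\tfrac12,\qquad\|\theta_0\|=\tfrac18,\qquad N=1024,\qquad\epsilon=\tfrac1{48}.
\]
Then $\alpha=\frac38$ and $\Delta(\theta_0)=\frac1{128}$. Both terms on the right of \eqref{eq:T} equal $1$, so \eqref{eq:T} holds. However, $\frac12\E\|\nabla\LL(\theta_1)\|\ge\frac12\|\E\theta_1\|=\frac1{32}>\epsilon$.

\paragraph{The variable in the Lipschitz condition.}
Let $Y$ be uniform on $[-1,1]$. For $K>0$, put
\[
q(y;b):=\tfrac12+\tfrac14\max(-1,\min(y,1))\sin(Kb).
\]
This is a density on $[-1,1]$. On all of $\R$ it takes values in $[\frac14,\frac34]$ and is $\frac14$-Lipschitz in $y$. The loss $\LL$ has bounded second derivatives. Thus the printed hypotheses of \cite[Theorem 4.3]{milr} hold with $\tilde L=\bar L=\tilde q_0=\bar q_0=\frac14$, and $N_1,N_2$ do not depend on $K$. At $\theta_0=0$ we have $\nabla\ell=-\frac{KY}2(1,1)$ and $\nabla\LL=0$. Hence $\|e_0\|^2=K^2\bar Y^2/2$, where $\bar Y$ is the mean label of the batch. For any fixed $N$ and $\epsilon$,
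\[
\lim_{K\to\infty}\PP(\|e_0\|^2\le\epsilon)=\PP(\bar Y=0)=0,
\]
so for every $\delta<1$ the printed conclusion fails once $K$ is large.

\end{document}
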